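# The Exact Approximation Threshold for Maximizing Agreements with One-Sided Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum agreement with one-sided error, a hypothesis must be correct on all examples of one label and on as many as possible of the $m$ examples of the other. For monomials, decision lists, halfspaces and related classes, Bshouty and Burroughs placed the best polynomial-time approximation ratio between $\log m/(m\log\log m)$ and $m^{\gamma-1}$. We show that it is $\Theta(\log m/m)$, unless W[1] has randomized fixed-parameter algorithms. Even when a monomial rejects all negative examples and accepts 99% of the positive ones, no efficient algorithm finds a halfspace that rejects all negative examples and accepts $\omega(\log m)$ positive ones. For halfspaces we prove an equivalence: the ratio $\log m/m$ can be improved by an unbounded factor if and only if W[P] has randomized fixed-parameter algorithms. We also determine, up to a constant factor, how many terms or hidden units an efficient algorithm needs to fit a sample labeled by a small DNF or a small intersection of halfspaces. The proofs do not use the PCP theorem.

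**Keywords:** maximizing agreements, heuristic learning, reliable learning, halfspaces, approximation threshold, parameterized complexity

## 1. Introduction

Fitting a sample with errors on one side only is the optimization problem behind the heuristic learning of Pitt and Valiant (1988) and the reliable learning of Kalai, Kanade, and Mansour (2012). Bshouty and Burroughs (2005) studied its approximability class by class, and we keep their names for the problems.

A *sample* consists of a multiset $\mathcal P$ of positive examples and a multiset $\mathcal N$ of negative examples. A hypothesis is *feasible* if it accepts all of $\mathcal P$. Its *value* is the number of examples in $\mathcal N$ that it rejects.

**$C$-MNA** (maximum negative agreement)

**Input:** A sample $(\mathcal P,\mathcal N)$.

**Output:** A feasible $h\in C$ of maximum value.

In **$C$-MPA** (maximum positive agreement) the two labels exchange roles. We always write $m$ for the number of examples on which errors are allowed. An *$\alpha(m)$-approximation algorithm* runs in time polynomial in the length of the sample and attains at least $\alpha(m)$ times the optimum.

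Algorithms may be randomized, with success probability $2/3$, and their guarantees need hold only for large $m$. Logarithms are to base 2. A *growth function* is a computable, nondecreasing, unbounded function with positive rational values.

If we can test whether a sample is consistent with a member of $C$, then we can try subsets of $\mathcal N$ of logarithmic size by brute force. This gives a ratio of order $\log m/m$ and uses nothing else about $C$. The question of this paper is whether the structure of monomials, decision lists or halfspaces allows anything better.

### 1.1. Concept classes

**Monomial** and **Clause** are the conjunctions and the disjunctions of literals. A **Decision List** tests single literals in order and outputs the bit attached to the first true one, or a default bit. A **Halfspace** accepts $x$ when $f(x)\ge0$, for a real affine function $f$. These classes have domain $\{0,1\}^n$. **Ball** consists of the Euclidean balls, over the domain $\{0,1,-1\}^n$. All classes contain both constants.

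For a constant $r$, the class $\cap^rC$ consists of the conjunctions of $r$ members of $C$. Thus **$r$-clause CNF** is $\cap^r$Clause, and **$r$-term DNF** consists of its negations.

We treat the twelve problems for which Table 1 of Bshouty and Burroughs (2005) gives a nearly linear hardness factor.

- The *geometric problems* are MNA and MPA for Halfspace and for Ball, and MNA for $\cap^r$Halfspace and $\cap^r$Ball.
- The *logical problems* are Clause-MNA, Monomial-MPA, MNA and MPA for Decision List, $r$-clause CNF-MNA, and $r$-term DNF-MPA.

### 1.2. Previous results

Bshouty and Burroughs (2005, Theorem 5) obtained the ratio $c\log m/(m\log\log m)$, for any constant $c$, for every properly PAC-learnable class. The partition method of Halldórsson (2000) removes the factor $\log\log m$.

The known nearly linear lower bounds come from reductions from independent set (Pitt & Valiant, 1988; Amaldi & Kann, 1995; Bshouty & Burroughs, 2005). With the theorems of Håstad (1996) and Zuckerman (2007), they make the ratio $m^{\gamma-1}$ NP-hard for every $\gamma>0$. With that of Khot and Ponnuswami (2006), they exclude $2^{(\log m)^{3/4+\gamma}}/m$ unless NP has randomized quasi-polynomial algorithms.

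These reductions cannot reach $\log m/m$, because independent set has an approximation algorithm with ratio of order $\log^3m/(m(\log\log m)^2)$ (Feige, 2004). They also say nothing about samples that can be fitted almost perfectly. For such samples, Feldman, Guruswami, Raghavendra, and Wu (2012) and Ghoshal and Saket (2021) showed that a constant advantage over guessing is NP-hard to achieve with halfspaces, even when the good fit is a monomial.

For exact fitting, Blum and Rivest (1988) proved that finding a consistent intersection of two halfspaces is NP-hard. Alekhnovich et al. (2008) proved that DNF cannot be learned by disjunctions of halfspaces unless NP = RP.

### 1.3. Our results

Call a parameterized problem *tractable* if it has a randomized fixed-parameter algorithm, and call a class tractable if all its problems are.

We show that, unless W[1] is tractable, none of the twelve problems has a $g(m)\log m/m$-approximation algorithm, however slowly the growth function $g$ increases. Brute force is therefore optimal up to a constant factor. The bound holds when a clause of value $(1-\epsilon)m$ exists and the algorithm may answer with any halfspace.

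For the geometric problems we identify the exact assumption that is needed. Such an algorithm exists if and only if the larger class W[P] is tractable.

Finally, suppose that the sample is consistent with a CNF of $q$ clauses, where $q=q(m)\le\sqrt m$ may grow arbitrarily slowly. Then the number of clauses, or of halfspaces, that an efficient algorithm needs to fit it is $\Theta(m\log q/\log m)$. So one can save only a logarithmic factor over spending one hidden unit on each negative example.

*Table 1.* Thresholds, each tight up to a constant factor.

| Problem | Threshold | Condition | Where |
|---|---|---|---|
| Logical problems | ratio $\log m/m$ | W[1] not tractable | Cor. 10 |
| Geometric problems | ratio $\log m/m$ | W[P] not tractable (also necessary) | Thm. 12 |
| Fitting a $q$-clause CNF or $q$-term DNF | size $m\log q/\log m$ | W[1] not tractable | Thm. 13 |
| Fitting an intersection of $q$ halfspaces | size $m\log q/\log m$ | W[P] not tractable | Thm. 13 |

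Section 2 gives the upper bounds and the framework for the reductions. Section 3 converts monotone circuits into samples. Section 4 constructs the circuits and proves the main theorems.

## 2. Preliminaries

### 2.1. General results for MNA and MPA

Both lemmas here use known methods. The first uses Halldórsson's partition, and the second parallels the coloring bound of Johnson (1974). For problems without a parameter $r$, put $r=1$.

**Lemma 1.** *Let $\Pi$ be one of the twelve problems.*

1. *For every constant $c$, $\Pi$ has a $c\log m/m$-approximation algorithm.*
2. *An $\alpha$-approximation algorithm for $\Pi$ yields an algorithm that finds, for any Boolean sample, a feasible halfspace of value at least $\alpha v/r$. Here $v$ is the best value of a feasible clause. If $\Pi$ is geometric, $v$ may be taken to be the best value of a feasible halfspace.*

**Proof:** Every member of a feasible conjunction of $r$ hypotheses is feasible, and some member has at least $1/r$ of its value. Dually, the same holds for disjunctions in MPA. So at the cost of a factor $r$ we may consider single hypotheses.

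For monomials, clauses and decision lists, a consistent hypothesis can be found in polynomial time whenever one exists (Valiant, 1984; Rivest, 1987). For halfspaces and balls this is linear programming. Split the $m$ examples into at most $2m/b$ blocks of size at most $b=\lceil2cr\log m\rceil$. Test every subset of every block together with all examples of the other label. Some block holds a fraction at least $b/(2m)$ of the examples counted by an optimal hypothesis. This proves part 1.

For part 2, exchanging the labels and negating the hypothesis turns MPA into MNA. On Boolean inputs, Clause $\subseteq$ Decision List $\subseteq$ Halfspace $=$ Ball, and the last three classes are closed under negation. □

**Lemma 2.** *Let $C$ be Clause or Halfspace, and let $2\le q\le\sqrt m$. Given a sample consistent with a conjunction of $q$ members of $C$, one can find in polynomial time a consistent conjunction of $O(m\log q/\log m)$ members of $C$.*

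**Proof:** Put $b=\lfloor\log m/\log(2q)\rfloor\ge1$. Suppose that $m'\ge m^{3/4}$ negative examples are not yet rejected. Some feasible member of $C$ rejects at least $m'/q\ge2b$ of them. It rejects all of a random $b$-subset with probability at least $(2q)^{-b}\ge1/m$. Hence $m^2$ trials find a feasible member that rejects $b$ new examples, except with probability $e^{-m}$.

When fewer than $m^{3/4}$ examples remain, spend one member on each. The total is at most $m/b+m^{3/4}$. □

### 2.2. Proving non-approximability results

A parameterized problem is tractable if a randomized algorithm decides instances of length $N$ and parameter $k$ in time $\phi(k)N^{O(1)}$, with $\phi$ computable. We reduce from two problems.

**MULTICOLORED CLIQUE**

**Input:** A graph whose vertices are partitioned into $V_1,\dots,V_k$, where $k\ge2$.

**Question:** Is there a clique with one vertex in each part?

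**SHORT CIRCUIT SAT**

**Input:** An integer $k$ and a Boolean circuit of size $N$ with at most $k\lceil\log N\rceil$ inputs.

**Question:** Is the circuit satisfiable?

**Theorem 3** (Downey & Fellows, 1995; Abrahamson, Downey, & Fellows, 1995; see Flum & Grohe, 2006). *With parameter $k$, MULTICOLORED CLIQUE is W[1]-complete and SHORT CIRCUIT SAT is W[P]-complete. Moreover, W[1] $\subseteq$ W[P].*

A *monotone circuit* has AND and OR gates of arbitrary fan-in. An empty OR is false and an empty AND is true. We call the inputs *labels*. The circuit *accepts* a set of labels if it outputs 1 when exactly those labels are true. It is *shallow* if it is an AND of ORs of *terms*, each term being an AND of at most three labels.

**Definition 1.** A *gap producer* for a parameterized problem is a randomized algorithm, together with a constant $c$ and computable positive integer functions $\nu$ and $\kappa$, that behaves as follows. It receives an instance of length $N\ge2$ with parameter $k$, and an integer $K\ge1$. In time $2^{\kappa(k)K}N^c$ it outputs a monotone circuit $F$ such that:

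- for a yes-instance, $F$ accepts some set of at most $\nu(k)$ labels;
- for a no-instance, with probability at least $5/6$, $F$ accepts no set of at most $K$ labels.

The producer is *shallow* if its output always is.

The exponent in the running time is linear in $K$. This is what will make our bounds tight up to a constant factor.

## 3. From monotone circuits to samples

Each negative example will delete some labels at random. We arrange that a set of negative examples can be rejected only if the circuit accepts what they leave behind. A fixed small set of labels survives most single examples, whereas any sufficiently long logarithmic list of examples leaves too few labels.

For sets $B_1,\dots,B_m\subseteq\Omega$ and $I\subseteq[m]$, write
$$U(I)=\Omega\setminus\bigcup_{p\in I}B_p .$$

### 3.1. Random deletions

The next lemma is a disperser-type union bound, of the kind used for gap amplification by Zuckerman (1996).

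Let $\Lambda$ be a nonempty set of labels, let $Q\ge2$, and let $\Omega=\Lambda\times[Q]$, with projection $\pi:\Omega\to\Lambda$. Choose independent uniform $\rho_p(\lambda)\in[Q]$ for $p\in[m]$ and $\lambda\in\Lambda$. We use two kinds of deletion.

- *Light:* $B_p=\{(\lambda,\tau):\tau=\rho_p(\lambda)\}$. Put $\beta=-\log(1-1/Q)\ge1/Q$.
- *Heavy:* $B_p=\{(\lambda,\tau):\tau\ne\rho_p(\lambda)\}$. Put $\beta=\log Q$.

In both cases a fixed element of $\Omega$ lies outside $B_p$ with probability $2^{-\beta}$. Define
$$J=\left\lceil\frac{3\log m}{\beta}\right\rceil,\qquad L=\left\lceil\frac{3\log(Q|\Lambda|)}{\beta}\right\rceil .$$

**Lemma 4.** *With probability at least $1-1/m$, every $I\subseteq[m]$ with $|I|\ge L$ satisfies $|\pi(U(I))|<J$.*

**Proof:** Otherwise some $L$ of the sets $B_p$ all miss some $J$ elements of $\Omega$ with distinct projections. For a fixed choice of sets and elements these are $JL$ independent events. The probability is therefore at most
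$$m^L(Q|\Lambda|)^J\,2^{-\beta JL}\le2^{-\beta JL/3}\le1/m.\qquad\square$$

### 3.2. Shallow circuits and clauses

The next construction repeats each coordinate many times. Ghoshal and Saket (2021) also use repetition to prevent a halfspace from exploiting averages.

**Lemma 5.** *Given a shallow circuit $F$ with label set $\Omega$ and sets $B_1,\dots,B_m\subseteq\Omega$, one can construct in polynomial time a Boolean sample with negative examples $z_1,\dots,z_m$ such that:*

1. *if $F$ accepts $S$, then some feasible clause rejects every $z_p$ with $B_p\cap S=\emptyset$;*
2. *if a feasible halfspace rejects $z_p$ for all $p$ in a nonempty set $I$, then $F$ accepts $U(I)$.*

**Proof:** Write $F=\bigwedge_w\bigvee_{T\in\mathcal T_w}T$, and regard each term as a set of labels. Let $M\ge1$ bound every $|\mathcal T_w|$. There is a variable $x_{w,T,e}$ for each $w$, each $T\in\mathcal T_w$ and each $e\in[M]$. The example $z_p$ has $x_{w,T,e}=1$ exactly when $T$ meets $B_p$.

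For all $p,w,e$ and all $T\in\mathcal T_w$ we include two positive examples:

- $y(p,w,e)$ is obtained from $z_p$ by setting $x_{w,T',e}=1$ for every $T'\in\mathcal T_w$;
- $y(p,w,e,T)$ is obtained from $y(p,w,e)$ by setting $x_{w,T,e'}=0$ for every $e'\ne e$.

Suppose that $F$ accepts $S$. For each $w$ choose $T_w\in\mathcal T_w$ with $T_w\subseteq S$, and take the clause $\bigvee_{w,e}x_{w,T_w,e}$. It is feasible, since both kinds of positive example have $x_{w,T_w,e}=1$. It rejects $z_p$ whenever $B_p$ misses $S$.

For part 2, let $f$ be affine, nonnegative on the positive examples, and negative on $z_p$ for $p\in I$. Suppose that $F$ does not accept $U(I)$. Then for some $w$, every $T\in\mathcal T_w$ meets some $B_p$ with $p\in I$. Let $a_T$ be the average over $e$ of the coefficient of $x_{w,T,e}$ in $f$, and put
$$\sigma_p=\sum_{T\in\mathcal T_w,\ T\cap B_p=\emptyset}a_T .$$
The average of $f(y(p,w,e))$ over $e$ is $f(z_p)+\sigma_p$. Hence $\sigma_p>0$ for $p\in I$. In particular $\mathcal T_w$ is nonempty, and a term $T^*$ maximizing $a_T$ has $a_{T^*}>0$.

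Choose $p\in I$ such that $B_p$ meets $T^*$. Then $\sigma_p$ has at most $M-1$ summands, each at most $a_{T^*}$. The average of $f(y(p,w,e,T^*))$ over $e$ is therefore
$$f(z_p)+\sigma_p-(M-1)a_{T^*}\le f(z_p)<0 .$$
This contradicts feasibility. □

### 3.3. General circuits and halfspaces

Simulating gates by linear inequalities is classical (Dobkin, Lipton, & Reiss, 1979). Here the inequalities must be imposed by Boolean examples, and they must bind whichever negative examples are rejected.

**Lemma 6.** *Given a monotone circuit $F$ with label set $\Omega$ and sets $B_1,\dots,B_m\subseteq\Omega$, one can construct in polynomial time a Boolean sample with negative examples $z_1,\dots,z_m$ such that:*

1. *if $F$ accepts $S$, then some feasible halfspace rejects every $z_p$ with $B_p\cap S=\emptyset$;*
2. *if a feasible halfspace rejects $z_p$ for all $p\in I$, where $|I|\ge2$, then $F$ accepts $U(I_0)\cup U(I_1)$ for some $I_0,I_1\subseteq I$, each of size at least $(|I|-1)/8$.*

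**Proof:** Number the nodes of $F$, labels included, by $1,\dots,G$, so that every gate follows its children. We may assume that the children of a gate are distinct. The *gate forms* are the following linear forms in $u\in\mathbb R^G$:

- $u_i$, for the output node $i$;
- $u_j-u_i$, for each AND gate $i$ and each child $j$ of $i$;
- $\sum_ju_j-u_i$, for each OR gate $i$, the sum being over its children.

If all gate forms are positive at $u$, then $F$ accepts $\{\lambda\in\Omega:u_\lambda>0\}$. Indeed, induction on $i$ shows that every node with $u_i>0$ is true on this set.

*The sample.* Let $\ell=6\lceil\log m\rceil$. Greedily choose words $E_1,\dots,E_m\in\{0,1\}^\ell$ at pairwise distance at least $\ell/4$. This is possible because a Hamming ball of radius $\ell/4$ has at most $2^{0.82\ell}$ points.

The variables are $x_\lambda$ for $\lambda\in\Omega$, and $x_{i,e,v}$ for $i\in[G]$, $e\in[\ell]$, $v\in\{0,1\}$. In $z_p$ we have $x_\lambda=1$ exactly when $\lambda\in B_p$, and $x_{i,e,v}=1$ exactly when $E_p(e)=v$.

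For a form $\Phi$ with coefficients in $\{0,1,-1\}$, obtain $y(p,e,\Phi)$ from $z_p$ as follows. For each $i$ with coefficient $1$, set $x_{i,e,0}=x_{i,e,1}=1$. For each $i$ with coefficient $-1$, set both to $0$. The positive examples are all $y(p,e,\Phi)$ in which $\Phi$ is a gate form, or $\Phi=-u_\lambda$ with $\lambda\in B_p$.

*Part 1.* Evaluate $F$ on $S$. Put $u_i=(G+1-i)2^{G+1}$ at true nodes and $u_i=-2^i$ at false nodes. Every gate form is then at least 1:

- The output is true, so its form is at least 1.
- A form of a false gate $i$ is at least $2^i-\sum_{1\le j<i}2^j=2$.
- A form of a true gate $i$ contains a true child $j$. Here $u_j-u_i\ge2^{G+1}$, and the other terms sum to more than $-2^G$.

Define
$$f(x)=-1+\sum_{\lambda\in S}(u_\lambda+1)x_\lambda+\sum_{i,e}u_i\,(x_{i,e,0}+x_{i,e,1}-1).$$
Then $f(z_p)\ge-1$, with equality when $B_p$ misses $S$. Also
$$f(y(p,e,\Phi))=f(z_p)+\Phi(u).$$
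This is nonnegative when $\Phi$ is a gate form, and when $\Phi=-u_\lambda$ with $\lambda\notin S$. In the remaining case $\lambda\in S\cap B_p$, so $f(z_p)\ge u_\lambda$, and it is again nonnegative. Thus $f$ defines the required halfspace.

*Part 2.* Let $f$ define the given halfspace. Some position $e$ distinguishes at least a quarter of the pairs of words $E_p$ with $p\in I$. Put $I_v=\{p\in I:E_p(e)=v\}$. Then $|I_0||I_1|\ge|I|(|I|-1)/8$, so both sets are nonempty and have the stated size.

Let $u_i^v$ be the coefficient of $x_{i,e,v}$ in $f$. For $p\in I_v$ and a positive example $y(p,e,\Phi)$,
$$0<f(y(p,e,\Phi))-f(z_p)=\sum_{i:\ \Phi_i=1}u_i^{1-v}-\sum_{i:\ \Phi_i=-1}u_i^v. \tag{1}$$
Add (1) for one member of $I_0$ and one member of $I_1$. This shows that every gate form is positive at $u=u^0+u^1$. So $F$ accepts $\{\lambda:u_\lambda>0\}$.

With $\Phi=-u_\lambda$, inequality (1) gives $u_\lambda^v<0$ for every $\lambda\notin U(I_v)$. Hence $u_\lambda>0$ implies $\lambda\in U(I_0)\cup U(I_1)$. The claim follows by monotonicity. □

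### 3.4. The reduction

**Theorem 7.** *Let a parameterized problem $\Delta$ have a gap producer. Let $C$ be Halfspace or, if the producer is shallow, Clause. Let $g$ be a growth function. Then $\Delta$ is tractable if either of the following exists.*

1. *For some fixed $\epsilon\in(0,1)$, a polynomial-time algorithm that finds a feasible halfspace of value at least $g(m)\log m$ whenever a feasible member of $C$ has value at least $(1-\epsilon)m$.*
2. *For some integer growth function $q$ with $q(m)\le m$ for large $m$, a polynomial-time algorithm that finds a feasible halfspace of value at least $g(m)\log m/\log q(m)$ whenever the sample is consistent with a conjunction of $q(m)$ members of $C$.*

**Proof:** Take an instance of length $N$ with parameter $k$. Write $\nu,\kappa$ for $\nu(k),\kappa(k)$.

*Parameters.* In case 1 use light deletions, let $Q$ be the least power of two with $Q\ge\nu/\epsilon$, and put $D=Q$. In case 2 use heavy deletions, let $Q$ be the largest power of two with $Q^\nu\le q(m)$, and put $D=1$. In both cases $D$ depends only on $k$. Set
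$$t=\max\left\{t_0,\left\lceil\frac{\log N}{D\kappa}\right\rceil\right\},\qquad m=2^t,\qquad K=6Dt .$$
The integer $t_0\ge3$ is a computable function of $k$. We take it large enough that $2\le Q\le m$ and that the assumed algorithm's guarantee applies. One more condition on it is imposed below.

Run the producer with this $K$, obtaining $F$ with label set $\Lambda$. Since $D\kappa t\le D\kappa(t_0+1)+\log N$, both $m$ and the producer's running time are at most $\phi(k)N^{O(1)}$ for a computable $\phi$.

In both cases $\beta\ge1/D$, so $2J\le K$. The number of labels is at most the producer's running time, and $\log N\le D\kappa t$. Hence
$$\log(Q|\Lambda|)\le t+\kappa K+c\log N\le(c+7)D\kappa t .$$
In case 1 this gives
$$L\le\theta\log m,\qquad\text{where }\theta=3(c+7)D^2\kappa+1 .$$
In case 2 we have $Q^{2\nu}\ge(2Q)^\nu>q(m)$, so $\beta\ge\log q(m)/(2\nu)$. Using $q(m)\le m$, we get
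$$L\le\theta\,\frac{\log m}{\log q(m)},\qquad\text{where }\theta=6(c+7)\kappa\nu+1 .$$
In both cases $\theta$ depends only on $k$, and not on $t_0$. Our last condition on $t_0$ is $g(2^{t_0})>8\theta$. The value guaranteed by the assumed algorithm then exceeds $8L$.

*The sample.* Replace each label $\lambda$ of $F$ by $\bigvee_{\tau\in[Q]}(\lambda,\tau)$. The resulting circuit $F^*$ accepts $A\subseteq\Omega$ exactly when $F$ accepts $\pi(A)$. If $F$ is shallow, expand each term into at most $Q^3$ terms, so that $F^*$ is shallow too.

Draw $B_1,\dots,B_m$ as in Section 3.1. Apply Lemma 5 to $F^*$ if $C$ is Clause, and Lemma 6 otherwise.

*No-instances.* With probability at least $5/6-1/8>2/3$, the circuit $F$ accepts no set of at most $K$ labels and the conclusion of Lemma 4 holds. Suppose that, in this event, a feasible halfspace has value greater than $8L$. By part 2 of Lemma 5 or Lemma 6, $F^*$ accepts a union of at most two sets $U(I')$ with $|I'|\ge L$. The projection of this union has fewer than $2J\le K$ labels and is accepted by $F$. This is a contradiction, so every feasible halfspace has value at most $8L$.

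*Yes-instances.* Let $F$ accept $S$, where $|S|\le\nu$. For each map $\tau:S\to[Q]$, the circuit $F^*$ accepts $S_\tau=\{(\lambda,\tau(\lambda)):\lambda\in S\}$. So some feasible $h_\tau\in C$ rejects every $z_p$ for which $B_p$ misses $S_\tau$.

In case 1, each $B_p$ meets $S_\tau$ for at most $\nu$ of the $Q$ constant maps $\tau$. Some $h_\tau$ therefore has value at least $(1-\nu/Q)m\ge(1-\epsilon)m$.

In case 2, $B_p$ misses $S_\tau$ when $\tau$ is the restriction of $\rho_p$ to $S$. So the conjunction of all $h_\tau$ is consistent with the sample, and it has at most $Q^\nu\le q(m)$ members.

In either case the sample satisfies the promise of the assumed algorithm. To decide $\Delta$, run that algorithm up to its time bound, and accept exactly when it returns a feasible halfspace of value greater than $8L$. □

## 4. Negative results

### 4.1. Monomials, decision lists, DNF and CNF

We need a shallow gap producer. Its outline follows Guruswami and Ren (2026); see also Lin and Zheng (2026). One takes a conjunction over short descriptions of possible small sets of labels, so that each small set in a no-instance fails the test made for it. Guruswami and Ren obtain a monotone CNF in this way, with descriptions of $O(K\log K)$ bits. That length would cost us a factor $\log\log m$.

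We bring the description down to a number of bits per label that depends only on $k$. To do so we add labels that record hash values of an entire clique, in the spirit of threshold graph compositions (Karthik & Livni Navon, 2021). Collisions are resolved by a matching in a lossless expander, a standard tool.

**Lemma 8.** *MULTICOLORED CLIQUE has a shallow gap producer with $\nu(k)=k^2+k+1$ and $\kappa(k)=O(k^2)$.*

**Proof:** Let $V$ be the vertex set, so that $|V|\le N$. Put $s=k^2+1$, and let $R$ be the least power of two with $R^k\ge2^{s+4}NK^k$.

*Hashing.* Choose independent uniformly random functions $\eta_1,\dots,\eta_s:V\to[R]$. The *slots* of a vertex $v$ are the $s$ pairs $(j,\eta_j(v))$. We claim that, except with probability $1/15$,
$$\text{every }X\subseteq V\text{ with }|X|\le K\text{ has at least }(s-k)|X|\text{ distinct slots.} \tag{2}$$
Fix $X$ of size $x\le K$ and reveal its $sx$ slots one at a time. Each repeats an earlier slot with conditional probability at most $K/R$. So at least $kx$ repeats occur with probability at most $2^{sx}(K/R)^{kx}$. Summing over all $X$ gives at most $\sum_{x\ge1}16^{-x}=1/15$.

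*Labels and advice.* The label set $\Lambda$ consists of the vertices and the *records* $(j,a)$, where $j\in[s]$ and $a\in[R]^k$. An *advice function* $\psi$ assigns to each vertex a $k$-element subset of $[s]$, and to each record a pair $i<i'$ from $[k]$.

Each label has at most $2^s$ possible values. So there are at most $Z=(1+2^s|\Lambda|)^K$ partial advice functions defined on at most $K$ labels. Draw a family $\Psi$ of $\lceil2^{sK}\ln(16Z)\rceil$ advice functions, choosing all values independently and giving each possible value probability at least $2^{-s}$. A fixed partial function has no extension in $\Psi$ with probability at most $1/(16Z)$. So, except with probability $1/16$,
$$\text{every partial advice function on at most }K\text{ labels extends to a member of }\Psi. \tag{3}$$

*The circuit.* For $\psi\in\Psi$, let $\mathcal T_\psi$ consist of the terms $(j,a)\wedge v\wedge v'$ that satisfy the following conditions, where $(i,i')=\psi(j,a)$:

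- $v\in V_i$ and $v'\in V_{i'}$ are adjacent;
- $\eta_j(v)=a_i$ and $\eta_j(v')=a_{i'}$;
- $j\notin\psi(v)\cup\psi(v')$.

Output
$$F=\bigwedge_{\psi\in\Psi}\ \bigvee_{T\in\mathcal T_\psi}T .$$
Since $R^k\le2^{s+4}N(2K)^k$, the construction takes time $2^{O(k^2K)}N^{O(1)}$.

*Yes-instances.* Let $v_1,\dots,v_k$ be a clique with $v_i\in V_i$. Let $S$ consist of these vertices and the $s$ records $(j,(\eta_j(v_1),\dots,\eta_j(v_k)))$.

Fix any advice function $\psi$. The sets $\psi(v_i)$ cover at most $k^2<s$ indices, so some $j$ lies in none of them. Let $(i,i')$ be the pair that $\psi$ assigns to the $j$th record of $S$. This record, $v_i$ and $v_{i'}$ form a term of $\mathcal T_\psi$. So $F$ accepts $S$, which has $k+s$ labels.

*No-instances.* Properties (2) and (3) both hold with probability greater than $5/6$. Assume that they do, and let $A\subseteq\Lambda$ have at most $K$ elements. We construct advice on $A$ under which no term is contained in $A$.

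Let $X=A\cap V$. Property (2) holds for every subset of $X$. Apply Hall's theorem to $s-k$ copies of each vertex of $X$. It lets us give every $v\in X$ exactly $s-k$ of its slots, with no slot given to two vertices. Say that $v$ *owns* these slots. Let $\psi(v)$ be the set of the $k$ indices $j$ for which $v$ does not own $(j,\eta_j(v))$.

Now take a record $(j,a)\in A$. For each $i$, at most one vertex of $X\cap V_i$ owns the slot $(j,a_i)$. If these $k$ owners all existed and were pairwise adjacent, they would form a clique. So there is a pair $i<i'$ for which an owner is missing or the two owners are not adjacent. Let $\psi(j,a)$ be this pair.

By (3), extend $\psi$ to a member of $\Psi$. Suppose that a term $(j,a)\wedge v\wedge v'$ of $\mathcal T_\psi$ is contained in $A$. The conditions on terms say that $v\in X\cap V_i$ owns $(j,a_i)$, that $v'\in X\cap V_{i'}$ owns $(j,a_{i'})$, and that the two are adjacent. This contradicts the choice of $\psi(j,a)$. So $F$ does not accept $A$. □

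**Theorem 9.** *Let $\epsilon\in(0,1)$ and let $g$ be a growth function. Unless W[1] is tractable, no polynomial-time algorithm finds a feasible halfspace of value at least $g(m)\log m$ on every Boolean sample that has a feasible clause of value at least $(1-\epsilon)m$.*

**Proof:** Apply case 1 of Theorem 7 to the producer of Lemma 8, and use Theorem 3. □

**Corollary 10.** *Each of the twelve problems has a $c\log m/m$-approximation algorithm for every constant $c$. Unless W[1] is tractable, none of them has a $g(m)\log m/m$-approximation algorithm for any growth function $g$.*

**Proof:** The first statement is part 1 of Lemma 1. By part 2, an algorithm as in the second statement would contradict Theorem 9 with $\epsilon=1/2$ and the growth function $g/(2r)$. □

### 4.2. Halfspaces and balls

When the good hypothesis may be a halfspace, the circuit may have any depth. The producer we need is then essentially the perfect-hashing construction of Marx (2013). We include a proof to exhibit the dependence on $K$.

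**Lemma 11.** *SHORT CIRCUIT SAT has a gap producer with $\nu(k)=k$ and $\kappa(k)=O(k)$.*

**Proof:** Let $\Gamma$ be the given circuit and put $b=\lceil\log N\rceil$. After adding dummy inputs, divide the inputs into $k$ blocks of $b$ bits. By De Morgan's laws, $\Gamma$ is computed by a monotone circuit $\Gamma^+$ of polynomial size whose inputs are the literals. The label set is $[k]\times\{0,1\}^b$.

Put $d=\min\{b,\lceil2\log K\rceil\}$. Identify $\{0,1\}^b$ with the field of order $2^b$, and let $\eta_\xi(a)$ be the first $d$ bits of the product $\xi a$. For any set of at most $K$ strings, some $\eta_\xi$ is injective on it. If $d=b$, take $\xi=1$. Otherwise each pair collides for a fraction $2^{-d}$ of all $\xi$, and $\binom K22^{-d}<1$.

For $w=(w_1,\dots,w_k)\in(\{0,1\}^d)^k$, form $F_{\xi,w}$ from $\Gamma^+$ as follows. Replace the literal "bit $e$ of block $i$ equals $v$" by the OR of all labels $(i,a)$ with $\eta_\xi(a)=w_i$ and $a_e=v$. Output
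$$F=\bigwedge_\xi\bigvee_wF_{\xi,w} .$$
This takes time $(2K)^{O(k)}N^{O(1)}\le2^{O(kK)}N^{O(1)}$.

If $(a_1,\dots,a_k)$ satisfies $\Gamma$, then $F$ accepts $\{(i,a_i):i\in[k]\}$: for each $\xi$, take $w_i=\eta_\xi(a_i)$.

Conversely, let $F$ accept $A$, where $|A|\le K$. Choose $\xi$ such that $\eta_\xi$ is injective on the strings occurring in $A$, and then choose $w$ such that $F_{\xi,w}$ accepts $A$. For each $i$, at most one $(i,a)\in A$ has $\eta_\xi(a)=w_i$. So no literal is made true together with its negation. Extend the true literals to a full assignment. By monotonicity of $\Gamma^+$, it satisfies $\Gamma$. □

**Theorem 12.** *Let $\Pi$ be a geometric problem and let $\epsilon\in(0,1)$. The following are equivalent.*

1. *W[P] is tractable.*
2. *For some growth function $g$, $\Pi$ has a $g(m)\log m/m$-approximation algorithm.*
3. *For some growth function $g$, a polynomial-time algorithm finds a feasible halfspace of value at least $g(m)\log m$ on every Boolean sample that has one of value at least $(1-\epsilon)m$.*

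**Proof:** Statement 2 implies statement 3 by part 2 of Lemma 1. Statement 3 implies statement 1 by Theorem 7, Lemma 11 and Theorem 3.

Suppose that statement 1 holds, so that SHORT CIRCUIT SAT can be decided in time $\phi(k)N^{O(1)}$. Let $g(m)$ be the largest $k\le\log m$ such that a fixed program computes $\phi(1),\dots,\phi(k)$ within $m$ steps and all these values are at most $m$. Put $g(m)=1$ if there is no such $k$. This is a growth function, and it can be evaluated in time polynomial in $m$.

Run the algorithm of Lemma 1 with blocks of size $g(m)\lceil\log m\rceil$, replacing the exhaustive search as follows. For a block and an integer $v$, build a circuit with one input for each example of the block. It accepts the subsets of size at least $v$ that pass the consistency test. The test runs in polynomial time, so the circuit has polynomial size. Pad it to size at least $m$.

This is an instance of SHORT CIRCUIT SAT with parameter $g(m)$, so it can be decided in polynomial time, with error made exponentially small by repetition. By trying every $v$ and fixing the inputs one at a time, we find a largest passing subset of each block. The resulting ratio is at least $g(m)\log m/(2rm)$, which proves statement 2. □

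The last implication works for the logical problems too. For them, therefore, the assumption needed lies between the intractability of W[1] and that of W[P]. We do not know its exact position.

### 4.3. Neural nets and consistent formulas

**Theorem 13.** *Let $q$ be an integer growth function with $q(m)\le\sqrt m$ for large $m$. Consider samples with $m$ negative examples that are consistent with a CNF of $q=q(m)$ clauses.*

1. *A consistent CNF of $O(m\log q/\log m)$ clauses can be found in polynomial time.*
2. *Unless W[1] is tractable, there is no growth function $g$ for which a polynomial-time algorithm always finds a consistent intersection of at most $m\log q/(g(m)\log m)$ halfspaces.*

*For samples consistent with an intersection of $q$ halfspaces, part 1 holds with halfspaces in place of clauses, and part 2 holds with W[P] in place of W[1].*

**Proof:** The upper bounds are Lemma 2. In a consistent intersection of the size given in part 2, every member is feasible, and some member has value at least $g(m)\log m/\log q$. Apply case 2 of Theorem 7, with Lemma 8 for clauses and Lemma 11 for halfspaces. □

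Exchanging the labels gives the same theorem for DNF formulas and unions of halfspaces, with $m$ counting the positive examples.
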